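\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem*{duality}{Duality Theorem}

\title{Between continuous and randomized defensive forecasting:\\
the exact trade-off}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In defensive forecasting, one deterministic forecast is enough against a
continuous Sceptic, whereas an arbitrary Sceptic calls for randomization over
as many forecasts as there are outcomes. This paper determines what happens in
between. Suppose that there are $m$ outcomes, that Forecaster randomizes over
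at most $k$ forecasts, and that the discontinuities of Sceptic's moves have
topological codimension at least $c$. The factor per round that Forecaster must
concede to Sceptic is then exactly $\max(1,m/(kc))$, and Forecaster wins if and
only if $kc\ge m$. The same quantity governs the cost of computing the
forecasts. If Sceptic's move is an $L$-Lipschitz black box and $m/(k\lambda)$
is not an integer, conceding a fixed factor $\lambda>1$ takes $\Theta(L^{r-1})$
deterministic queries when $r:=\lfloor m/(k\lambda)\rfloor\ge2$, and
$\Theta(\log L)$ queries when $r=1$.
\end{abstract}

\section{Introduction}

Deterministic defence against a continuous test goes back to Levin
\cite{levin}; it reappeared in the work of Kakade and Foster \cite{KF} and of
Vovk, Takemura, and Shafer \cite{VTS}. Randomized defence against discontinuous
tests began with Foster and Vohra \cite{FV} and was extended to general tests
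by Sandroni \cite{sandroni} and by Vovk and Shafer \cite{VS}. Vovk \cite{vovk}
derived the second method from the first and showed that, with $m$ outcomes, it
suffices to randomize over $m$ arbitrarily close forecasts.

The two methods also differ in cost. Foster and Hart \cite{FH} emphasize that
the first solves a fixed-point problem, while the second needs only a minimax
problem if the forecasts may be far apart. The first is computationally hard
\cite{HK}, and the second has efficient implementations \cite{EVI,FP}. So
randomization buys two things, tolerance of discontinuities and cheaper
computation. We ask how much of each is bought by $k$ forecasts.

Theorem~\ref{thm:sparse} answers the first question: $k$ forecasts and
discontinuities of codimension $c$ matter only through the product $kc$. The
continuous and randomized varieties of defensive forecasting are the endpoints
$(k,c)=(1,m)$ and $(k,c)=(m,1)$. Theorem~\ref{thm:query} answers the second, up
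to constant factors in the number of queries. The two positive results rest on
one lemma. The lower bound in Theorem~\ref{thm:query} comes from making a steep
continuous test behave, at all the points queried, like a worst discontinuous
test in Theorem~\ref{thm:sparse}.

Known fixed-point theorems for discontinuous maps, such as that of Adams and
Frick \cite{AF}, restrict the size of the jumps; here the jumps are arbitrary
and we restrict the set where they occur. Closer to our method are B\'ar\'any
and Karasev \cite{BK}, who use joins to bound Carath\'eodory numbers, and
Dobbins \cite{dobbins}, who represents a point of a polytope as an average of
few points of a skeleton. For $k=1$ and $\lambda$ close to $1$,
Theorem~\ref{thm:query} gives the exponent known for Brouwer's problem from
Hirsch, Papadimitriou, and Vavasis \cite{HPV} and Chen and Deng \cite{CD}. The
closest lower bound beyond that case is due to Gao, Roghani, Rubinstein, and
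Saberi \cite{GRRS}. They show that finding three neighbouring colours in an
$m$-colour Sperner colouring of mesh $1/n$ is PPAD-complete and takes
$n^{\Omega(1/m)}$ queries. Our proof gives the exact deterministic order,
$n^{c-2}$, for any number $c\ge3$ of colours (Corollary~\ref{cor:sperner}).

\section{Sparse defensive forecasting}\label{sec:sparse}

Let $\Omega=\{1,\dots,m\}$, $m\ge2$, be the outcome space. Let
$\Delta\subseteq\R^m$ be the simplex of probability measures on $\Omega$, and
let $u\in\Delta$ be the uniform measure. For vectors, $|\cdot|$ is the maximum
norm and inequalities are coordinatewise. We write $\dim$ for covering
dimension, with $\dim\emptyset=-1$.

Let $c\in\{2,\dots,m\}$. A function on $\Delta$ is \emph{$c$-regular} if its
set $Z$ of discontinuity points satisfies
\[
  \dim Z\le\dim\Delta-c=m-1-c.
\]
The set $Z$ need not be closed and may be dense. Thus $m$-regular means
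continuous. By convention, every function is $1$-regular.

The following is the randomized game of \cite{vovk} with two parameters added,
$k\ge1$ and $c\in\{1,\dots,m\}$.

\bigskip
\noindent\textsc{Sparse game}

\smallskip
\noindent\textbf{Players:} Sceptic, Forecaster, Reality, Random Number Generator

\smallskip
\noindent\textbf{Protocol:}
\begin{tabbing}
\quad\=\quad\=\quad\=\kill
\>$\K_0:=1$; $\F_0:=1$.\\
\>FOR $n=1,2,\dots$:\\
\>\>Sceptic chooses a $c$-regular $S_n:\Delta\to\R^m$\\
\>\>\>with $S_n\ge-\K_{n-1}$ and $\langle p,S_n(p)\rangle\le0$ for all $p$.\\
\>\>Forecaster chooses a probability measure $P_n$ on at most $k$ points of $\Delta$.\\
\>\>Reality chooses $\omega_n\in\Omega$.\\
\>\>Forecaster chooses $f_n:\supp P_n\to[-\F_{n-1},\infty)$ with $\int f_n\dd P_n\le0$.\\
\>\>Random Number Generator chooses $p_n\in\supp P_n$.\\
\>\>$\K_n:=\K_{n-1}+S_n(p_n)_{\omega_n}$; $\F_n:=\F_{n-1}+f_n(p_n)$.
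\end{tabbing}
\noindent\textbf{Winner:} Forecaster, if $\sup_n\K_n<\infty$ or $\F_n\to\infty$.

\bigskip
\noindent
Sceptic's capital $\K_n$ measures the evidence against the forecasts, and
$\F_n$ measures the evidence against the source of randomness. Forecaster is
responsible only for the ratio of the two.

\begin{theorem}\label{thm:sparse}
Let $\lambda:=\max(1,m/(kc))$.
\begin{enumerate}
\item[(a)] For any positive $\epsilon,\epsilon_1,\epsilon_2,\dots$, Forecaster
has a strategy in the sparse game under which, for all $n$,
\[
  \K_n\le(1+\epsilon)\lambda^n\F_n
  \quad\text{and}\quad
  \diam\supp P_n\le\epsilon_n.
\]
\item[(b)] However Forecaster plays, the other players can ensure that
$\K_n>0$ and $\K_n\ge\lambda^n\F_n$ for all $n$.
\item[(c)] Forecaster has a winning strategy if and only if $kc\ge m$.
\end{enumerate}
\end{theorem}

For example, two forecasts suffice against countably many discontinuities,
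whatever the number of outcomes, and codimension two requires exactly
$\lceil m/2\rceil$ forecasts. Part (b) places no bound on the diameter, so
Forecaster gains nothing in the worst case by spreading his forecasts out.

Most of the proof concerns a single round. A \emph{bet} is a function
$E:\Delta\to[0,\infty)^m$ with $\langle p,E(p)\rangle\le1$ for all $p$; it
lists the factors by which Sceptic's capital may be multiplied. A
\emph{$(k,\lambda)$-defence} against $E$ is a probability measure $P$ on at
most $k$ points of $\Delta$ such that every coordinate of $\int E\dd P$ is at
most $\lambda$.

All chains will be taken modulo $2$. For a set $V$, consider the commutative
algebra over $\Z/2$ generated by the elements $v\in V$, regarded as formal
symbols, subject to $v^2=0$. Its nonzero monomials are the abstract simplices
with vertices in $V$, the monomial $1$ being the empty simplex. The boundary
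operator is the linear map determined by
\[
  \partial1=0,\qquad\partial v=1,\qquad
  \partial(ab)=(\partial a)b+a(\partial b).
\]
A map between vertex sets induces a homomorphism that commutes with
$\partial$. We write $[a:I]$ for the coefficient of a simplex $I$ in a chain
$a$.

Fix a bet $E$ and $\eta\in(0,1/2]$, and put
\[
  \ell:=\min(m,kc),\qquad\rho:=\eta/(4m),\qquad h(p):=(1-\eta)p+\eta u.
\]
For $J\subseteq\Omega$ with $|J|\le\ell-1$, let $\Delta_J$ be the set of
measures concentrated on $J$, and let $C_J$ be the convex hull of
$\Delta_J\cup\{u\}$. The simplices $C_J$ and their faces form a complex of
dimension $\ell-1$. Subdivide it barycentrically, at least once, to obtain a
complex $T$ of mesh at most $\rho$. Each vertex of $T$ has a \emph{rank} in
$\{0,\dots,\ell-1\}$, the dimension of the simplex whose barycentre it is in
the last subdivision. The vertices of any simplex of $T$ have distinct ranks.

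For a nonempty $\tau\in T$, let $U_\tau$ be the open $\rho$-neighbourhood of
$h(\tau)$ in the affine hull of $\Delta$. It is convex, has diameter less than
$\eta$, and increases with $\tau$. If $p\in\tau$ and $x\in U_\tau$, then
$|x-h(p)|<2\rho$, and so $x\ge(1-\eta)p+\eta/(2m)$. Hence
$U_\tau\subseteq\Delta$ and
\begin{equation}\label{eq:fair}
  \langle p,E(x)\rangle\le1+2\eta,\qquad E(x)\le2m/\eta
  \qquad(p\in\tau,\ x\in U_\tau).
\end{equation}

The \emph{colour} of $x$ is the vector obtained by rounding each coordinate of
$E(x)$ down to a multiple of $\eta$. A set $X$ is \emph{small} if
$|E(x)-E(x')|\le\eta$ for all $x,x'\in X$. A \emph{filling} assigns to each
$\tau\in T$ with at most $c$ vertices a chain $G(\tau)$ on the set of colours,
of the same dimension as $\tau$, so that:
\begin{itemize}
\item $G(\emptyset)=1$ and $\partial G(\tau)=G(\partial\tau)$;
\item for nonempty $\tau$, each simplex in $G(\tau)$ consists of the colours of
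a finite small subset of $U_\tau$, called its \emph{witness}.
\end{itemize}

\begin{lemma}\label{lem:join}
If a filling exists, there is a $(k,(1+4\eta)m/\ell)$-defence against $E$
whose support has diameter less than $\eta$. If one point is selected in each
witness, the support can be chosen among the selected points.
\end{lemma}

\begin{proof}
Split the $\ell$ ranks into $k$ groups, possibly empty, of size at most $c$.
This splits each $\sigma\in T$ into faces $\sigma_1,\dots,\sigma_k$ with at
most $c$ vertices each. Put
\[
  G^*(\sigma):=G(\sigma_1)\cdots G(\sigma_k).
\]
By the product rule, $G^*$ commutes with $\partial$. Let $Y$ be the geometric
realization of the finite abstract complex generated by the simplices
occurring in the chains $G^*(\sigma)$. Let $y:Y\to[0,\infty)^m$ send each
vertex to the colour that it stands for and be affine on simplices. We claim
that
\begin{equation}\label{eq:claim}
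  y(z)\le\mu:=(1+2\eta)m/\ell\quad\text{for some }z\in Y.
\end{equation}

Suppose not. Then the open sets $\{y_i>\mu\}$, $i\in\Omega$, cover $Y$.
Subdivide $Y$ until the closed star of each vertex lies in one of these sets,
and label the vertex by the index of such a set. Let $H$ be the composition of
$G^*$, subdivision, and labelling. It maps chains of $T$ to chains on
$\Omega$, commutes with $\partial$, and fixes the empty simplex. If
$I\subseteq\Omega$ occurs in $H(\sigma)$, then some point $z$ of a simplex in
$G^*(\sigma)$ has $y_i(z)>\mu$ for all $i\in I$. The vector $y(z)$ is a convex
combination of colours of points of $U_\sigma$. Therefore \eqref{eq:fair} gives
\begin{equation}\label{eq:light}
  [H(\sigma):I]=1\quad\Longrightarrow\quad
  p(I)<\ell/m\ \text{ for all }p\in\sigma.
\end{equation}

We now use a parity count on the cones $C_J$, in the spirit of the variable
dimension algorithm of van der Laan and Talman \cite{LT}. Identify each of
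$C_J$ and $\Delta_J$ with the sum of the simplices of $T$ of full dimension in
it. For $0\le j\le\ell-1$ put
\[
  N_j:=\sum_{|J|=j}\ \sum_{i\notin J}[H(C_J):J\cup\{i\}]
      =\sum_{|J|=j}[\partial H(C_J):J]\pmod2.
\]
Since $C_\emptyset$ is the single vertex $u$, we have $N_0=1$. For nonempty $J$,
\[
  \partial C_J=\Delta_J+\sum_{i\in J}C_{J\setminus\{i\}}.
\]
As $p(J)=1$ on $\Delta_J$, \eqref{eq:light} implies $[H(\Delta_J):J]=0$. Thus,
for $j\ge1$,
\[
  N_j=\sum_{|J|=j}\ \sum_{i\in J}[H(C_{J\setminus\{i\}}):J]=N_{j-1}.
\]
It follows that $N_{\ell-1}=1$. So some $\ell$-element set $I\supseteq J$
occurs in $H(\sigma)$ for a simplex $\sigma\subseteq C_J$. But
$p(I)\ge\ell/m$ at every vertex of $C_J$, and hence on all of $C_J$. This
contradicts \eqref{eq:light} and proves \eqref{eq:claim}.

The point $z$ in \eqref{eq:claim} lies in a simplex $A_1\cdots A_k$, where
$A_a$ occurs in $G(\sigma_a)$ and $\sigma\in T$. Let $w_a$ be the sum of the
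barycentric coordinates of $z$ at the vertices of $A_a$. For nonempty $A_a$,
let $x_a\in U_\sigma$ be the selected point of its witness. For every colour
$v$ in $A_a$ we have $E(x_a)\le v+2\eta$. Consequently
\[
  \sum_aw_aE(x_a)\le y(z)+2\eta\le(1+4\eta)m/\ell.\qedhere
\]
\end{proof}

To construct fillings we use the following form of Alexander duality. It is
obtained by passing to the one-point compactification of $U$ and applying
\cite{spanier}, Section~6.2, together with the fact that the \v{C}ech
cohomology of a compact metric space vanishes above its dimension
(\cite{HW}, Chapter~VIII).

\begin{duality}
Let $U\subseteq\R^d$ be nonempty, open, and convex, and let $Z$ be a relatively
closed subset of $U$ with $\dim Z\le d-c$, where $c\ge1$. Then $U\setminus Z$
is nonempty, and its reduced singular homology modulo $2$ vanishes in all
degrees up to $c-2$.
\end{duality}

\begin{lemma}\label{lem:fill}
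Every $c$-regular bet has a filling.
\end{lemma}

\begin{proof}
If $c=1$, assign to each vertex $v$ of $T$ the colour of $h(v)$. Let $c\ge2$,
and let $Z$ be the set of points having no small neighbourhood. It is closed
and consists of discontinuity points, so $\dim Z\le m-1-c$.

By induction on the dimension, choose for each $\tau\in T$ with at most $c$
vertices a singular chain $\gamma(\tau)$ in $U_\tau\setminus Z$ such that
$\partial\gamma(\tau)=\gamma(\partial\tau)$. For a vertex take any one point.
At each later step $\gamma(\partial\tau)$ is a reduced cycle in
$U_\tau\setminus Z$ of degree at most $c-2$, and it bounds by the Duality
Theorem.

Only finitely many singular simplices have been used, and their images are
compact and covered by small open sets. Apply barycentric subdivision the same
number of times to all the chains, so that every singular simplex has a small
image. Then replace each singular simplex by the product of the colours at its
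vertices. Both operations commute with $\partial$, and the result is a filling.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
(a) Choose $\delta_n>0$ with $\prod_n(1+\delta_n)\le1+\epsilon$. Suppose that
$\K_{n-1}>0$. Then $E:=1+S_n/\K_{n-1}$ is a $c$-regular bet. Since
$m/\ell=\lambda$, Lemmas~\ref{lem:join} and~\ref{lem:fill} provide a
$(k,(1+\delta_n)\lambda)$-defence $P_n$ with support of diameter at most
$\epsilon_n$. Forecaster plays $P_n$ and then
\[
  f_n(p):=\F_{n-1}\left(\frac{E(p)_{\omega_n}}{(1+\delta_n)\lambda}-1\right),
\]
which is a legal move. If $\K_{n-1}=0$, the rules force $S_n(u)=0$, and he
plays the forecast $u$ and $f_n=0$. By induction,
$\K_n=\lambda^n\F_n\prod_{i\le n}(1+\delta_i)$.

(b) We first exhibit a $c$-regular bet $E$ such that, for every $P$ on at most
$k$ points, some coordinate of $\int E\dd P$ is at least $\lambda$. If
$kc\ge m$, take $E\equiv1$. Otherwise let $p_{(1)}\le\dots\le p_{(m)}$ be the
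ordered coordinates of $p$, and set
\begin{equation}\label{eq:phi}
  \varphi_i(p):=\frac{(p_{(c+1)}-p_i)^+}{\sum_j(p_{(c+1)}-p_j)^+}
  \qquad\text{if }p_{(1)}<p_{(c+1)}.
\end{equation}
At the remaining points let $\varphi(p)$ be the point mass at a least likely
outcome. These points form a closed set contained in finitely many affine
subspaces of dimension $m-1-c$, so $\varphi$ is $c$-regular. Chebyshev's sum
inequality gives $\langle p,\varphi(p)\rangle\le1/m$, and so $E:=m\varphi$ is
a bet. Each $\varphi(p)$ has at most $c$ nonzero coordinates. Hence the
probability vector $\int\varphi\dd P$ has at most $kc$ nonzero coordinates,
one of which is at least $1/(kc)$.

Let Sceptic play $S_n:=\K_{n-1}(E-1)$, and let Reality choose a largest
coordinate of $\int E\dd P_n$. If the assertion holds at round $n-1$, the
$P_n$-mean of $\K_n$ is positive and that of $\K_n-\lambda^n\F_n$ is
nonnegative. Points with $\K_n=0$ make a nonpositive contribution to the
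latter. Random Number Generator can therefore choose a point at which
$\K_n>0$ and $\K_n\ge\lambda^n\F_n$.

(c) Let $kc\ge m$. Under the strategy in (a), $\F_n$ is unbounded whenever
$\K_n$ is. As in \cite{vovk}, Forecaster converts unboundedness into
convergence to infinity by setting capital aside. Namely, by scaling down the
moves $f_n$ he obtains the capital $\sum_{j\ge1}2^{-j}\F_{\min(n,n_j)}$, where
$n_j\le\infty$ is the first round at which $\F$ reaches $4^j$.

Let $kc<m$, put $g:=1/(kc)-1/m$, and fix a strategy for Forecaster. Let Sceptic
play $S_n:=(g/2)\K_{n-1}(\varphi-1/m)$, let Reality play as in (b), and draw
$p_n$ at random from $P_n$. Then $\F_n$ is a nonnegative supermartingale and is
bounded almost surely. The increments of $\ln\K_n$ are bounded. Since
$\ln(1+t)\ge t-t^2$ for $|t|\le1/2$, their conditional means are at least
$g^2/4$. Thus $\K_n\to\infty$ almost surely, and there is a play that
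Forecaster loses.
\end{proof}

\section{Black-box defensive forecasting}\label{sec:query}

Against a continuous bet a single forecast suffices, but it still has to be
found. We measure the work needed in one round by the following game, with
parameters $k\ge1$, $\lambda>1$, and $L\ge2$.

\bigskip
\noindent\textsc{Query game}

\smallskip
\noindent\textbf{Players:} Sceptic, Forecaster

\smallskip
\noindent\textbf{Protocol:}
\begin{tabbing}
\quad\=\quad\=\kill
\>Sceptic secretly chooses an $L$-Lipschitz bet $E$.\\
\>REPEAT until Forecaster stops:\\
\>\>Forecaster chooses $p\in\Delta$ and is told $E(p)$.\\
\>Forecaster chooses a probability measure $P$ on at most $k$ points of $\Delta$.
\end{tabbing}
\noindent\textbf{Winner:} Forecaster, if $P$ is a $(k,\lambda)$-defence against $E$.

\bigskip
\noindent
As before, Forecaster's strategy is deterministic; randomness enters only when
a forecast is drawn from $P$. Let $Q(L)$ be the least number of queries with
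which he can win against every $E$.

\begin{theorem}\label{thm:query}
Fix $m$, $k$, and $\lambda>1$ such that $m/(k\lambda)$ is not an integer, and
let $r:=\lfloor m/(k\lambda)\rfloor$. As $L\to\infty$,
\[
  Q(L)=
  \begin{cases}
    O(1)&\text{if }r=0,\\
    \Theta(\log L)&\text{if }r=1,\\
    \Theta(L^{r-1})&\text{if }r\ge2.
  \end{cases}
\]
The same holds if the diameter of $\supp P$ must be below a fixed positive
number.
\end{theorem}

By Theorem~\ref{thm:sparse}, $r+1$ is the least codimension of discontinuities
that $k$ forecasts can withstand at level $\lambda$. So Forecaster's problem is
as hard as a fixed-point problem in dimension $r$, although his forecasts range
over a space of dimension $m-1$. For nearly perfect defence the theorem reads
as follows.

\begin{corollary}
Fix $\lambda$ with $1<\lambda<m/(m-1)$. Then
$Q(L)=\Theta(L^{\lceil m/k\rceil-2})$ for $k<m/2$, $Q(L)=\Theta(\log L)$ for
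$m/2\le k<m$, and $Q(L)=O(1)$ for $k\ge m$.
\end{corollary}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:query}]
Use the construction of Section~\ref{sec:sparse} with $c:=r+1\le m$. Since
$m/\ell<\lambda$, we can fix $\eta$ with $(1+4\eta)m/\ell\le\lambda$, and also
below the required diameter. The complex $T$ does not depend on $L$. By
\eqref{eq:fair}, the number of possible colours is bounded independently of
$L$ and $E$.

It suffices to find a filling whose witnesses have been queried. By
Lemma~\ref{lem:join}, a defence is then found by solving a bounded number of
linear programs of bounded size. For $r=0$ it is enough to query $h(v)$ for the
vertices $v$ of $T$. Let $r\ge1$.

Let $T=T_0,T_1,\dots$ be the successive edgewise subdivisions of $T$ with
factor $2$ \cite{EG}. Each $j$-simplex of $T_i$ is divided into $2^j$
$j$-simplices of $T_{i+1}$, its children, and $T_i$ has mesh $O(2^{-i})$. Take
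$t=\log_2L+O(1)$ such that $T_t$ has mesh at most $\eta/L$. For a simplex
$\beta$ of $T_t$, the points $h(v)$, where $v$ ranges over its vertices, form a
small set; let $\Gamma(\beta)$ be the product of their colours. Extend
$\Gamma$ to the coarser complexes by summing over children. Then $\Gamma$
commutes with $\partial$. For an $r$-simplex $\beta$ of $T_i$, computing
$\Gamma(\partial\beta)$ takes $O(2^{(r-1)(t-i)})$ queries.

For $\tau\in T$ of dimension less than $r$ put $G(\tau):=\Gamma(\tau)$, at a
cost of $O(L^{r-1})$ queries. For $\tau$ of dimension $r$ this would be too
expensive, and we look for another chain with the same boundary. Maintain a set
$W$, initially empty, of nonzero monomials $\Gamma(\beta)$, where $\beta$ is an
$r$-simplex of $T_t$ inside $\tau$ whose colours are known. If
$\Gamma(\partial\tau)$ is the boundary of a sum of elements of $W$, take that
sum as $G(\tau)$.

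Otherwise there is a $\Z/2$-linear functional $\alpha$ with
\[
  \alpha(\Gamma(\partial\tau))=1,\qquad
  \alpha(\partial w)=0\ \text{ for all }w\in W.
\]
If $\alpha(\Gamma(\partial\beta))=1$, then by additivity the same is true of
one of the children of $\beta$. Starting from $\tau$, descend in this way to an
$r$-simplex $\beta$ of $T_t$. We have $\alpha(\partial\Gamma(\beta))=1$, so
$\Gamma(\beta)$ is a nonzero monomial outside $W$. Add it to $W$ and repeat.

One descent takes $O(\sum_{i\le t}2^{(r-1)(t-i)})$ queries, which is
$O(\log L)$ for $r=1$ and $O(L^{r-1})$ for $r\ge2$. There are only boundedly
many monomials in the colours, and so only boundedly many descents.
\end{proof}

For the lower bounds we imitate \eqref{eq:phi} by a Lipschitz map. Such a map
must have more than $r$ nonzero coordinates somewhere, and the task is to keep
those places away from the queries.

\begin{proposition}\label{prop:hide}
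Let $1\le r\le m-1$. There are constants $a,C>0$ such that the following holds
for all large $N$. Adaptive queries $x\in\R^m$, up to $aN^{r-1}$ of them if
$r\ge2$ and up to $a\log N$ if $r=1$, can be answered so that:
\begin{itemize}
\item each answer is a point of $\Delta$ with at most $r$ nonzero coordinates;
\item the answers agree with a $C$-Lipschitz map $\Phi:\R^m\to\Delta$ for which
\begin{equation}\label{eq:support}
  \Phi_i(x)>0\quad\Longrightarrow\quad x_i\le\min_jx_j+CN.
\end{equation}
\end{itemize}
\end{proposition}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:query}]
Let $r\ge1$. Since $m/(kr)>\lambda$, we can fix $\theta>0$ with
$kr(1/m+\theta)<1/\lambda$. By \eqref{eq:support},
\[
  E(p):=\frac{\Phi(CNp/\theta)}{1/m+\theta}
\]
is a bet. It is $L$-Lipschitz when $N$ is the integer part of a small constant
multiple of $L$. Answer Forecaster by means of Proposition~\ref{prop:hide},
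treating the points of $\supp P$ as $k$ further queries. If the total is within
the bound of the proposition, $\int E\dd P$ has at most $kr$ nonzero
coordinates, whose sum is $1/(1/m+\theta)$. One of them exceeds $\lambda$. As
Forecaster is deterministic, he makes the same moves, and loses, when this $E$
is chosen in advance.
\end{proof}

To prove the proposition we move the exceptional set around, using a parameter
in an $r$-dimensional grid. Each query forbids boundedly many values of the
parameter. The difficulty is that every movement has to be reconciled with the
answers already given, and the reconciliations must not accumulate in the
Lipschitz constant. The next two lemmas allow us to arrange that each part of
$\R^m$ is disturbed only boundedly many times.

\begin{lemma}\label{lem:walk}
Let $r\ge2$ and $b:=1/(2r+2)$. Suppose that fewer than $(bN)^{r-1}$ points of
$\{1,\dots,N\}^r$, called obstacles, are announced one at a time. A walker can
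respond to each announcement by a path along grid edges that avoids all earlier
obstacles and does not end at the new one. He can do this so that, for each
$j\le r$ and each edge of $\{1,\dots,N\}^j$ in direction $j$, at most
$1+r2^{r+1}$ steps of his whole walk project onto that edge under
$v\mapsto(v_1,\dots,v_j)$.
\end{lemma}

\begin{proof}
Call a prefix $s\in\{1,\dots,N\}^j$, $0\le j\le r-1$, \emph{light} if fewer
than $(bN)^{r-1-j}$ current obstacles begin with $s$. The empty prefix is
always light, and no obstacle begins with a light prefix of length $r-1$. Call
a point \emph{safe} if all its prefixes of length at most $r-1$ are light.

A light prefix of length at most $r-2$ has fewer than $bN$ one-term extensions
that are not light. So if $s$ and all its initial segments are light, a
fraction of at most $rb$ of the points beginning with $s$ are unsafe. In
particular, safe points exist.

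We claim that two safe points with a common prefix $s$ of length $j\le r-1$
are joined by an obstacle-free path that keeps this prefix and consists of at
most $2^{r-j}-1$ straight segments. For $j=r-1$ one segment does it. For
$j<r-1$, let the two points begin with $(s,i)$ and $(s,i')$. Choose a suffix
$w\in\{1,\dots,N\}^{r-1-j}$ such that $(s,i,w)$ and $(s,i',w)$ are safe and no
obstacle has the form $(s,\cdot,w)$. This excludes a fraction of at most
$2rb+b<1$ of the suffixes. Join the first point to $(s,i,w)$ by the inductive
hypothesis, go straight to $(s,i',w)$, and use the hypothesis again. This
proves the claim. We call the middle part of the path its \emph{main segment}
and the other two parts its \emph{legs}; for $j=r-1$ there are no legs.

The walker rests at the lexicographically first safe point. The safe set only
shrinks, so the resting point only increases. When it changes, the old and the
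new resting points are both safe with respect to the earlier obstacles. He
follows the path just constructed, with $s$ their longest common prefix.

Fix an edge in direction $j$ whose first $j-1$ coordinates are $s'$. By
lexicographic monotonicity, at most one main segment has a step projecting onto
it. A leg with such a step is used only when the resting point acquires or
loses a prefix that is an initial segment of $s'$. Each prefix is acquired and
lost at most once. So there are at most $2r$ such legs, each with fewer than
$2^r$ segments.
\end{proof}

Write $[t]_R:=\max(-R,\min(t,R))$. Call a vector-valued function $g$ of several
real variables \emph{tame} if there are a constant $C$ and affine functions
$\psi_1,\dots,\psi_q$ such that, for all $z,z'$ in its domain,
\[
  |g(z)-g(z')|\le C\sum_{i=1}^q\bigl|[\psi_i(z)]_1-[\psi_i(z')]_1\bigr|.
\]
Tame functions are bounded and Lipschitz. Tameness is preserved by affine
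substitutions, and a Lipschitz function of finitely many tame functions is
tame. The following lemma lets us switch off a translation of any length within
a layer of unit width.

\begin{lemma}\label{lem:tame}
Let $g(z,t)$ be tame on $\R^d\times\R$. There is a function $\xi(z,v,\kappa)$
on $\R^d\times\R\times[0,1]$, with values between $0$ and $v$, such that
$\xi(z,v,0)=0$, $\xi(z,v,1)=v$, and $g(z,\xi(z,v,\kappa))$ is tame in
$(z,v,\kappa)$. The last function remains tame when a tame $[0,1]$-valued
function of $z$ is substituted for $\kappa$.
\end{lemma}

\begin{proof}
Among the affine functions associated with $g$, those that involve $t$ are
multiples of functions $t-h_i(z)$ with $h_i$ affine. For $R$ large enough,
their truncations are Lipschitz functions of $[t-h_i(z)]_R$. The sum
$A(z,t):=\sum_i[t-h_i(z)]_R$ is continuous and nondecreasing in $t$. Choose
$\xi$ between $0$ and $v$, with the prescribed values at $\kappa=0,1$, so that
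\begin{equation}\label{eq:xi}
  A(z,\xi)=(1-\kappa)A(z,0)+\kappa A(z,v).
\end{equation}

Consider two triples $(z,v,\kappa)$ and $(z',v',\kappa')$, and put
\[
  y_i:=\xi-h_i(z),\qquad y'_i:=\xi'-h_i(z'),\qquad
  \delta_i:=[y'_i]_R-[y_i]_R.
\]
Both assertions follow if we bound each $|\delta_i|$ by a constant multiple of
$|\kappa-\kappa'|$ plus the absolute increments of finitely many fixed tame
functions of $(z,v)$.

If no two of the $\delta_i$ have opposite signs, $\sum_i|\delta_i|$ is the
absolute increment of the right-hand side of \eqref{eq:xi}, which is bounded in
this way. Otherwise each nonzero $\delta_i$ belongs to a pair with opposite
signs. Let $\delta_i>0>\delta_j$. Then $y'_i,y_j>-R$ and $y_i,y'_j<R$, whence
\[
  [y'_i]_R-[y'_j]_R\le[y'_i-y'_j]_{2R},\qquad
  [y_i]_R-[y_j]_R\ge[y_i-y_j]_{2R}.
\]
Subtracting, we obtain
\[
  |\delta_i|+|\delta_j|
  \le[h_j(z')-h_i(z')]_{2R}-[h_j(z)-h_i(z)]_{2R},
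\]
which is the increment of a tame function of $z$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hide}]
All constants in this proof depend only on $m$ and $r$. Let
$\Psi^0(x)\in\Delta$ have coordinates proportional to
\[
  \bigl(1-(x_i-\min_jx_j)\bigr)^+=1-\max_j[x_i-x_j]_1.
\]
These numbers sum to at least $1$, so $\Psi^0$ is tame.

Put $e_j:=(1^j,2^j,\dots,m^j)$ for $j=1,\dots,r$. Below, $I$ ranges over the
$(r+1)$-element subsets of $\Omega$. The restrictions to $I$ of the all-ones
vector and of $e_1,\dots,e_r$ form a Vandermonde basis of $\R^I$. Let
$o_I(x)\in\R^r$ consist of the coefficients of $e_1,\dots,e_r$ in the expansion
of $x|_I$. The map $o_I$ is linear, and $o_I(x-\sum_jt_je_j)=o_I(x)-t$. If
$\Psi^0(x)$ is positive on $I$, the coordinates of $x|_I$ differ by less than
$1$, and so $|o_I(x)|\le C_0$ for a constant $C_0$.

\emph{The case $r=1$.}
We take $\Phi(x)=\Psi^0(x-ve_1)$ and maintain an interval of possible values of
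$v$, initially $[0,N]$. Given a query $x$, delete all $v$ within $C_0$ of one
of the numbers $o_I(x)$. On each remaining interval, $\Psi^0(x-ve_1)$ is a
vertex of $\Delta$ and is continuous in $v$, hence constant. Keep the longest
interval and answer with this constant. A length $y$ is replaced by at least
$y/m^2-C_0$, so we can answer $a\log N$ queries. The Lipschitz bound and
\eqref{eq:support} are immediate. From now on $r\ge2$.

\emph{A family of maps.}
For $v\in\R^r$, write $v_{<j}$ and $v_{\le j}$ for its initial segments. For
$j=1,\dots,r$ define the tame cut-off
\[
  \kappa_j(x,v_{<j}):=
  \min\Bigl(1,\bigl(C_0+1-\min_I|o_I(x)_{<j}-v_{<j}|\bigr)^+\Bigr),
\]
so that $\kappa_1=1$. Define recursively
\[
  \Psi^j(x,v_{\le j}):=\Psi^{j-1}(x-\xi_je_j,\,v_{<j}).
\]
Here $\xi_j$ is the function of Lemma~\ref{lem:tame} for $z=(x,v_{<j})$ and
$g(z,t)=\Psi^{j-1}(x-te_j,v_{<j})$, evaluated at $(z,v_j,\kappa_j(z))$. Each
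$\Psi^j$ is tame, and $\Psi^j=\Psi^{j-1}$ wherever $\kappa_j=0$. Put
$\Psi:=\Psi^r$. None of these maps depends on $N$.

Each value $\Psi(x,v)$ equals $\Psi^0(x-\sum_jt_je_j)$ for some $t$ with
$|t|\le|v|$. So $\Psi(\cdot,v)$ satisfies \eqref{eq:support} whenever
$|v|\le N$. Next, by induction on $j$,
\begin{equation}\label{eq:singular}
  \Psi^j(x,v_{\le j})\text{ is positive on }I
  \quad\Longrightarrow\quad
  |o_I(x)-(v_{\le j},0,\dots,0)|\le C_0.
\end{equation}
Indeed, the inductive hypothesis gives
$|o_I(x)-(v_{<j},\xi_j,0,\dots,0)|\le C_0$. This forces $\kappa_j=1$, and hence
$\xi_j=v_j$.

\emph{The walk.}
On receiving the $i$th query $x^i$, announce to the walker of
Lemma~\ref{lem:walk}, one by one, all grid points within distance $C_1$ of one
of the points $o_I(x^i)$, where $C_1:=C_0+1+\max_I\|o_I\|$ and $\|o_I\|$ is the
operator norm. There are boundedly many of them, so $aN^{r-1}$ queries can be
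handled. Let $v(t)$, $t\ge0$, be the walk traversed continuously at unit speed,
and let $t_i$ be the time when these announcements have been dealt with. From
then on the walk visits none of these points. By \eqref{eq:singular},
\begin{equation}\label{eq:good}
  t\ge t_i,\ |x-x^i|\le1
  \quad\Longrightarrow\quad
  \Psi(x,v(t))\text{ has at most $r$ nonzero coordinates}.
\end{equation}

For $w\in\Z^m$ let $D_w:=\{x:|x-w|\le1\}$. Call a step of the walk \emph{active
for $w$} if, for some $x\in D_w$, the value $\Psi(x,v(t))$ is not constant
during the step. We claim that boundedly many steps are active for each $w$.
By Lemma~\ref{lem:walk}, it suffices to show that the active steps in direction
$j$ project onto boundedly many edges of $\{1,\dots,N\}^j$.

Only boundedly many of these edges come within $C_0+1$ of a point
$o_I(x)_{\le j}$ with $x\in D_w$. During a step that projects onto any other
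edge, $\kappa_{j+1},\dots,\kappa_r$ vanish on $D_w$, and so
$\Psi=\Psi^j(x,v_{\le j})$ there. If $\kappa_j$ also vanishes on $D_w$, this
equals $\Psi^{j-1}(x,v_{<j})$ and the step is not active. This leaves boundedly
many values of $v_{<j}$; fix one. Each truncated affine function associated
with $\Psi^j$ is locally constant in $v_j$ outside an interval of bounded
length, simultaneously for all $x\in D_w$. By tameness, an active step must
meet one of these intervals. The claim follows.

\emph{The answers.}
Let $a_w(t)$ be the time spent up to $t$ in steps active for $w$, and define a
local clock by
\[
  A(x,t):=\sum_{w\in\Z^m}(2-|x-w|)^+a_w(t).
\]
It is continuous and nondecreasing in $t$, with $A(x,0)=0$. By the claim, there
is a constant $C_2>0$ such that $A\le C_2$ and $A$ is $C_2$-Lipschitz in $x$.
Taking $w$ with $x\in D_w$ and using that $\Psi$ is Lipschitz, we get
\begin{equation}\label{eq:clock}
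  |\Psi(x,v(t))-\Psi(x,v(t'))|\le C_3|A(x,t)-A(x,t')|.
\end{equation}
If $q$ is the total number of queries, put
\[
  B(x):=\min\Bigl(A(x,t_q),\ \min_{j\le q}\bigl(A(x,t_j)+C_2|x-x^j|\bigr)\Bigr).
\]
Let $\Phi(x):=\Psi(x,v(t))$, where $t\in[0,t_q]$ is any solution of
$A(x,t)=B(x)$. By \eqref{eq:clock} the choice of solution does not matter. The
map $\Phi$ inherits \eqref{eq:support} from $\Psi$. If $t$ and $t'$ are
solutions for $x$ and $x'$, then
\[
  |A(x',t)-A(x',t')|\le C_2|x-x'|+|B(x)-B(x')|\le3C_2|x-x'|.
\]
Together with \eqref{eq:clock} and the Lipschitz property of $\Psi$, this
bounds the Lipschitz constant of $\Phi$ independently of $N$.

It remains to check that $\Phi(x^i)$ is known in time and is an admissible
answer. At $x=x^i$, the term with $j=i$ in the definition of $B$ equals
$A(x^i,t_i)$. Neither $A(x^i,t_q)$ nor any term with $j>i$ is smaller. So the
minimum is attained at some $j\le i$, and $\Phi(x^i)$ is determined by the
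first $i$ queries. For this $j$ we have $|x^i-x^j|\le1$, because $B\le C_2$.
Moreover, $A(x^i,t_j)\le B(x^i)\le A(x^i,t_i)$, so the solution $t$ can be
taken in $[t_j,t_i]$. By \eqref{eq:good}, $\Phi(x^i)$ has at most $r$ nonzero
coordinates.
\end{proof}

The proposition also settles the deterministic query complexity of the
approximate Sperner problem of \cite{GRRS} in each fixed dimension. A
\emph{Sperner colouring} assigns to each $p\in\Delta\cap n^{-1}\Z^m$ an outcome
$i$ with $p_i>0$.

\begin{corollary}\label{cor:sperner}
Fix $3\le c\le m$. Finding $c$ points of distinct colours at mutual distances
at most $1/n$ in a Sperner colouring takes $\Theta(n^{c-2})$ deterministic
queries.
\end{corollary}

\begin{proof}
For the upper bound, restrict the colouring to a face with $c$ vertices and use
the divide-and-conquer algorithm for Sperner's lemma \cite{FISV}.

For the lower bound, apply Proposition~\ref{prop:hide} with $r=c-1$ and
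$N=\lfloor n/(4m^2C^2)\rfloor$. Colour $p$ by the index of the first largest
coordinate of $\Phi(-2mCNp)$. By \eqref{eq:support}, this index $i$ has
$p_i\ge1/(2m)$, so we obtain a Sperner colouring. A largest coordinate is at
least $1/m$, and it changes by at most $1/(2m)$ when $p$ moves by $1/n$. At any
point of a solution, therefore, $\Phi$ has at least $c$ nonzero coordinates.
Counting that point as one more query gives the bound.
\end{proof}

\section{Discussion}

Codimension plays the same role in the two theorems. If Sceptic's move can be
controlled on simplices with $c$ vertices, one forecast does the work of $c$.
In Theorem~\ref{thm:sparse} this control is available because the
discontinuities can be avoided. In Theorem~\ref{thm:query} it is bought with
$L^{c-2}$ queries, or $\log L$ when $c=2$. In neither setting can Forecaster do
better by other means.

Theorem~\ref{thm:query} treats $m$ and $\lambda$ as fixed, and the constants in
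its proof grow quickly with $m$. It does not cover the finitely many $\lambda$
for which $m/(k\lambda)$ is an integer, or the regime in which $\lambda-1$
tends to zero as $L$ grows. Its lower bounds are for deterministic query
strategies. Random queries do not change the exponent for Brouwer's problem
\cite{CT}; whether they can do so for $k>1$ is left open.

\end{document}
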